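# Newton's Method for Ordinal Regression Models: A Large Margin Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

If a linear utility orders the training sample without error, the likelihood of a cumulative model has no maximizer, and the fitting algorithm decides which utility is returned. Herbrich, Graepel, and Obermayer asked whether the classical algorithms then produce a large margin of their own accord. Results of this kind are now well known for gradient descent. Generalized linear models, however, are fitted by Newton's method and Fisher scoring, to which those results do not apply.

In this paper we determine the implicit bias of Newton's method. For the logit link, the Newton flow maximizes the *ratio of the smallest to the mean utility difference* over all pairs of objects with different ranks. For any other strictly log-concave link the mean is replaced by a linear rank statistic. With finite steps the outcome depends on how the steps are controlled. For the logit link we give one step rule that attains 99% of the optimal ratio on every separable sample, whatever its size, dimension, or number of ranks. No constant step size has a guarantee of this kind. In particular, there are samples of size $\ell$ in the plane on which the ratio $1/3$ is attainable, while iteratively reweighted least squares increases the likelihood in every step and ends with a ratio below $\exp(-\exp(\sqrt\ell/3))$. Finally, for two ranks we determine the worst-case risk of the Newton limit up to a constant factor.

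## 1 Introduction

Statistics and machine learning have arrived at the same model for ordinal data: a linear utility, cut into ranks by thresholds. They estimate it differently. In statistics one chooses a link function and maximizes the likelihood of a generalized linear model (GLM) (McCullagh 1980; McCullagh and Nelder 1983). Herbrich, Graepel, and Obermayer (1999) proposed to maximize the margin, that is, the smallest utility difference between two objects of different rank. Their paper ends by asking whether the GLM methods yield large margins automatically.

The question concerns separable samples, since only these have a positive margin. On such samples the maximum likelihood estimate does not exist (Albert and Anderson 1984; see Sablica et al. 2026 for a recent account). Every error-free utility, scaled up with suitable thresholds, drives the likelihood to one. The answer must therefore come from the algorithm.

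For first order algorithms there is an extensive theory. A vanishing norm penalty selects the maximum margin for that norm (Rosset et al. 2004). Gradient descent selects the maximum Euclidean margin (Soudry et al. 2018; Ji and Telgarsky 2019; Ravi et al. 2024), and steepest descent does the same for other norms (Gunasekar et al. 2018). In each case the algorithm supplies a norm. The GLM algorithms are Newton's method and Fisher scoring, also known as iteratively reweighted least squares (IRLS). They are invariant under linear changes of the features, so they supply none. The closest result known to us is due to Kerekes et al. (2021). They point out this obstruction for natural gradient flow and relate its limit to least squares interpolation when there are more features than examples. To our knowledge the limit has not been identified in the usual statistical situation, where examples outnumber features.

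We show that the role of the norm is taken by the *score vector at the starting point*. For the logit link and the customary start, this leads to the relative margin

$$\rho=\frac{\text{smallest utility difference}}{\text{mean utility difference}},$$

where both are taken over pairs of different rank. The answer to the question then has three parts.

1. The Newton flow maximizes $\rho$, at a rate that does not depend on the dimension (Theorem 1 and Corollary 1). Newton's method with a constant step size also attains the exact maximum, provided the step size is small enough for the given sample (Corollary 2).
2. If the changes of the linear predictors follow a square summable schedule, a fixed fraction of the maximum is attained on all samples (Theorem 4).
3. Ordinary IRLS still selects a maximum margin, but relative to a reweighted mean (Theorem 5). The reweighting can cost a doubly exponential factor, and the margin is then small in every norm (Theorem 6).

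Several ingredients are classical. The Newton flow preserves the direction of the gradient (Branin 1972; Smale 1976). Exponential tails lead to a hard margin problem in the limit (Cominetti and San Martín 1994; Rosset et al. 2004). For two ranks, criteria like $\rho$ were proposed in linear programming discriminant analysis (Freed and Glover 1981; Glover 1990), and Shivaswamy and Jebara (2010) measure the margin relative to the largest projection of the data. In these last works the criterion is imposed, whereas here it emerges from unpenalized likelihood fitting. Our main tool for finite steps is to compare score vectors in the order defined by the cone of error-free parameters. This comparison does not involve the conditioning of the data.

In Section 2 we recall the cumulative model. Section 3 treats the Newton flow and Section 4 finite steps. Section 5 contains the counterexample for IRLS. In Section 6 we study the Euclidean margin and the risk of the limiting utility.

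**Notation** The sample is $\{(\mathbf x_i,y_i)\}_{i=1}^\ell$ with $\mathbf x_i\in\mathbb R^n$ and $y_i\in\{1,\dots,q\}$, $q\ge2$. We put $S'=\{(i,i'):y_i>y_{i'}\}$ and

$$\gamma(\mathbf w)=\min_{S'}\mathbf w^T(\mathbf x_i-\mathbf x_{i'}),\qquad \bar\gamma(\mathbf w)=\frac1{|S'|}\sum_{S'}\mathbf w^T(\mathbf x_i-\mathbf x_{i'}).$$

The sample is *separable* if $\gamma(\mathbf w)>0$ for some $\mathbf w$. For such $\mathbf w$ we write $\rho(\mathbf w)=\gamma(\mathbf w)/\bar\gamma(\mathbf w)\in(0,1]$, and $\rho^*$ is the largest value of $\rho$. The symbol $\asymp$ denotes equality up to constant factors.

## 2 The Cumulative Model on Separable Data

Throughout Sections 2–5 the sample is separable, every rank occurs, and the $\mathbf x_i$ affinely span $\mathbb R^n$. The link $F$ is a distribution function with a smooth positive density $f$ such that $(\ln f)''<0$. This covers the logit, probit, and complementary log–log models.

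The parameter is $\beta=(\mathbf w,\theta_1,\dots,\theta_{q-1})$. With $\theta_0=-\infty$ and $\theta_q=+\infty$, the negative log-likelihood is

$$L(\beta)=-\sum_{i=1}^\ell\ln\pi_i,\qquad \pi_i=F(\theta_{y_i}-\mathbf w^T\mathbf x_i)-F(\theta_{y_i-1}-\mathbf w^T\mathbf x_i).$$

We set $L=\infty$ unless the thresholds increase strictly. Since every rank occurs, $L$ tends to infinity at the boundary of this domain. We write $\mathbf g=-\nabla L$ for the score, $H=\nabla^2L$, and $\Delta=H^{-1}\mathbf g$ for the Newton direction. Fisher scoring replaces $H$ by its expectation under the fitted model. For two ranks and the logit link the two methods coincide.

**Threshold margins** An object with $y_i<q$ has the *upper margin* $\theta_{y_i}-\mathbf w^T\mathbf x_i$. An object with $y_i>1$ has the *lower margin* $\mathbf w^T\mathbf x_i-\theta_{y_i-1}$. We list these linear forms as $m_j=\mathbf a_j^T\beta$, $j\in J=J^+\cup J^-$, with the upper margins in $J^+$. Their minimum is denoted by $\mu(\beta)$. Note that $L\to0$ if and only if $\mu\to\infty$. Differentiation gives

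$$\mathbf g(\beta)=\sum_{j\in J}p_j\mathbf a_j,\qquad p_j=\frac{f(\pm m_j)}{\pi_i}>0\quad(j\in J^\pm),\tag{1}$$

where $i$ is the object to which $j$ belongs.

The $\mathbf a_j$ span the parameter space. Indeed, if all margins vanish, then all thresholds and utilities are equal, which forces $\beta=0$. Define

$$\mathcal C=\{\beta:\mu(\beta)\ge0\},\qquad\mathcal P=\{\beta:\mu(\beta)\ge1\}.$$

A vector $\mathbf w$ can be completed to a point of $\mathcal P$ if and only if $\gamma(\mathbf w)\ge2$. A combination of all the $\mathbf a_j$ with positive coefficients is positive on $\mathcal C\setminus\{0\}$. Its minimizers over $\mathcal P$ therefore form the convex hull of some vertices of $\mathcal P$.

Convexity of $L$ is due to Burridge (1981) and Pratt (1981). We need the following strict form.

**Lemma 1.** *$H$ is positive definite on the domain of $L$.*

*Proof.* Let $\pi=F(b)-F(a)$, $p=f(b)/\pi$, $p'=f(a)/\pi$, and $\phi=f'/f$. The Hessian of $-\ln\pi$ in $(a,b)$ has off-diagonal entry $-pp'$. Its diagonal entries exceed $pp'$ by

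$$p'\big(\phi(a)-(p-p')\big)\qquad\text{and}\qquad p\big((p-p')-\phi(b)\big).$$

Both numbers are positive, because $p-p'$ is the $f$-weighted average of the strictly decreasing function $\phi$ over $(a,b)$. So this Hessian is positive definite. The same computation applies to the remaining variable if $a$ or $b$ is infinite. The claim follows because the $\mathbf a_j$ span. □

**The null fit** The customary starting point $\beta^0$ is the best model without features. It has $\mathbf w=0$, and $F(\theta^0_r)$ is the fraction of objects of rank at most $r$. Put $\mathbf c=\mathbf g(\beta^0)$ and define the *rank scores*

$$\nu_r=\frac{f(\theta^0_{r-1})-f(\theta^0_r)}{F(\theta^0_r)-F(\theta^0_{r-1})}.$$

**Lemma 2.** *The rank scores increase strictly, and for all $\beta$*

$$\mathbf c^T\beta=T(\mathbf w):=\sum_i\nu_{y_i}\mathbf w^T\mathbf x_i=\frac1\ell\sum_{S'}(\nu_{y_i}-\nu_{y_{i'}})\,\mathbf w^T(\mathbf x_i-\mathbf x_{i'}).\tag{2}$$

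*For the logit link, $T(\mathbf w)=|S'|\,\bar\gamma(\mathbf w)/\ell$.*

*Proof.* The number $\nu_r$ is the $f$-weighted average of $-\phi$ over $(\theta^0_{r-1},\theta^0_r)$, so it increases with $r$. By (1), the threshold components of $\mathbf c$ vanish and its $\mathbf w$-component is $\sum_i\nu_{y_i}\mathbf x_i$. The last form in (2) follows from $\sum_i\nu_{y_i}=0$.

For the logit link $f=F(1-F)$, so $\nu_r=F(\theta^0_{r-1})+F(\theta^0_r)-1$. Thus $\ell\nu_r$ is the number of objects below rank $r$ minus the number above it. For $y_i=r$ this is the coefficient of $\mathbf w^T\mathbf x_i$ in $|S'|\bar\gamma(\mathbf w)$. □

For the three standard links the $\nu_r$ are the grouped Wilcoxon, normal, and log-rank scores. For $\gamma(\mathbf w)>0$ we put $\rho_F(\mathbf w)=\gamma(\mathbf w)/T(\mathbf w)$. Maximizing $\rho_F$ amounts to the linear program

$$\text{minimize } T(\mathbf w)\quad\text{subject to}\quad\mathbf w^T(\mathbf x_i-\mathbf x_{i'})\ge1\ \text{ for all }(i,i')\in S'.\tag{3}$$

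This is the hard margin problem of Herbrich et al. (1999) with $T(\mathbf w)$ in place of $\|\mathbf w\|^2$. The differences $\mathbf x_i-\mathbf x_{i'}$ span $\mathbb R^n$, so by (2) the program has compact sublevel sets. Hence the maximum $\rho_F^*$ is attained. For the logit link, and for every link if $q=2$, the function $\rho_F$ is a constant multiple of $\rho$.

## 3 The Margin Maximized by the Newton Flow

In this section we first derive a criterion for a large relative margin and then verify it along the Newton flow.

**An order on score vectors** We write $\mathbf g\preceq\mathbf g'$ if $\mathbf g^T\beta\le\mathbf g'^T\beta$ for all $\beta\in\mathcal C$. By log-concavity there are $m_0\ge0$ and $\alpha>0$ such that

$$f(\pm(m+x))\le4e^{-\alpha x}f(\pm m)\qquad(m\ge m_0,\ x\ge0).$$

For the logit link we may take $m_0=0$ and $\alpha=1$. Put $B=2\ln(8\ell)/\alpha$.

**Lemma 3.** *Let $L(\beta)\le\ln2$ and $\mu=\mu(\beta)>m_0$. Suppose that $\lambda\mathbf c\preceq\mathbf g(\beta)\preceq\Lambda\lambda\mathbf c$ for some $\lambda>0$ and $\Lambda\ge1$. Then*

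$$\rho_F(\mathbf w)\ge\frac{\rho_F^*}{\Lambda}\cdot\frac{\mu}{\mu+B}.$$

*Proof.* Let $\mu^\pm$ be the smallest margin in $J^\pm$. Let $j_0\in J^+$ attain $\mu^+$, and put $x_j=m_j-\mu^+$ for $j\in J^+$. Since all $\pi_i$ lie in $[1/2,1]$, we have $p_j\le8e^{-\alpha x_j}p_{j_0}$. For $x\ge B/2$ we have $xe^{-\alpha x}\le B/(16\ell)$. Splitting the sum at $x_j=B/2$ and using $|J^+|\le\ell$ gives

$$\sum_{J^+}p_jx_j\le\frac B2\sum_{J^+}p_j+\frac B2p_{j_0}\le B\sum_{J^+}p_j.$$

The same argument applies to $J^-$. Therefore

$$\mathbf g(\beta)^T\beta\le(\mu^++B)\sum_{J^+}p_j+(\mu^-+B)\sum_{J^-}p_j.\tag{4}$$

Scale a maximizer $\mathbf w^*$ of $\rho_F$ so that $\gamma(\mathbf w^*)=\mu^++\mu^-+2B$. Complete it to $\beta^*$ by placing each threshold at distance $\mu^++B$ above the largest utility of the rank below it. The upper margins of $\beta^*$ are then at least $\mu^++B$, and its lower margins are at least $\mu^-+B$. By (4), $\mathbf g(\beta)^T\beta\le\mathbf g(\beta)^T\beta^*$. Both $\beta$ and $\beta^*$ lie in $\mathcal C$, so

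$$T(\mathbf w)\le\Lambda T(\mathbf w^*)=\Lambda(\mu^++\mu^-+2B)/\rho_F^*.$$

The claim follows from $\gamma(\mathbf w)\ge\mu^++\mu^-\ge2\mu$. □

**The flow** Newton's method with infinitesimal steps is the differential equation $\dot\beta=\Delta(\beta)$.

**Theorem 1.** *For every link as in Section 2 and every number of ranks, the Newton flow started at the null fit exists for all $t\ge0$, and*

$$L(\beta(t))\to0,\qquad\rho_F(\mathbf w(t))\to\rho_F^*.$$

*In particular, if (3) has a unique solution, then $\mathbf w(t)/\gamma(\mathbf w(t))$ converges to it.*

**Corollary 1.** *For the logit link and all $t\ge4\ln(9\ell/\rho^*)$, the utility $\mathbf w(t)$ orders the sample correctly, and*

$$\rho(\mathbf w(t))\ge\rho^*\,\frac{t}{t+4\ln(8\ell)}.$$

*Proof.* The closed convex function $L(\beta)+\mathbf c^T\beta$ has the unique minimizer $\beta^0$, where its value is $L(\beta^0)\ge0$. It is therefore nonnegative and has compact sublevel sets. For $0<\lambda\le1$ the same is true of

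$$L(\beta)+\lambda\mathbf c^T\beta=(1-\lambda)L(\beta)+\lambda\big(L(\beta)+\mathbf c^T\beta\big).\tag{5}$$

Let $\beta(t)$ be the minimizer of (5) for $\lambda=e^{-t}$. It is characterized by

$$\mathbf g(\beta(t))=e^{-t}\mathbf c.\tag{6}$$

By Lemma 1 and the implicit function theorem, $\beta(t)$ is smooth. Differentiating (6) gives $H\dot\beta=\mathbf g$, so this curve is the Newton flow.

By (5) and minimality, every $\beta'$ satisfies

$$(1-e^{-t})L(\beta(t))\le L(\beta')+e^{-t}\mathbf c^T\beta'.\tag{7}$$

Since $\inf L=0$, it follows that $L(\beta(t))\to0$ and $\mu(\beta(t))\to\infty$. By (6), Lemma 3 applies with $\Lambda=1$. This proves the theorem.

For the corollary, choose $\beta^*\in\mathcal P$ with $\gamma(\mathbf w^*)=2$ and $\rho(\mathbf w^*)=\rho^*$. As $|S'|\le\ell^2/2$, Lemma 2 gives $\mathbf c^T\beta^*\le\ell/\rho^*$. At the point $t\beta^*$ we have $1-\pi_i\le2e^{-t}$, so $L(t\beta^*)\le3\ell e^{-t}$ for $t\ge2$. Now use (7) with $\beta'=t\beta^*$, and $t\le\frac32e^{t/4}$. In the stated range of $t$ this yields

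$$L(\beta(t))\le3t\ell e^{-t}/\rho^*\le\tfrac12e^{-t/2}.$$

Every margin satisfies $1/(1+e^{m_j})\le L$, so $\mu\ge t/2$. Lemma 3 completes the proof. □

By (5), the Newton flow is exactly a regularization path. Its penalty is linear and is read off from the data.

**Other likelihoods** The argument extends beyond ordinal responses. The following form includes multinomial logistic regression and the Cox partial likelihood without ties.

**Theorem 2.** *Let $L(\beta)=\sum_i\ln\big(1+\sum_{j\in J_i}e^{-\mathbf a_j^T\beta}\big)$, where the finitely many $\mathbf a_j$ span the parameter space. Put $\mu(\beta)=\min_j\mathbf a_j^T\beta$ and assume that $\mathcal P=\{\mu\ge1\}$ is nonempty. The Newton flow from $\beta=0$ exists for all $t\ge0$, and $\mu(\beta(t))\to\infty$. Moreover, $\beta(t)/\mu(\beta(t))$ approaches the set of minimizers over $\mathcal P$ of*

$$\sum_i\frac1{1+|J_i|}\sum_{j\in J_i}\mathbf a_j^T\beta.$$

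*Proof.* The displayed function is $\mathbf c^T\beta$ with $\mathbf c=\mathbf g(0)$. The Hessian is positive definite, so (5)–(7) hold as before and $L\to0$. Once $L\le\ln2$, we have $\mathbf g=\sum p_j\mathbf a_j$ with $\frac12e^{-m_j}\le p_j\le e^{-m_j}$. Since $xe^{-x}$ is bounded for $x\ge0$, every $\beta'\in\mathcal P$ satisfies

$$\mathbf g^T\beta\le(\mu+O(1))\sum_jp_j\le(\mu+O(1))\,\mathbf g^T\beta'.$$

Divide by $\mu e^{-t}$ and use (6). The sublevel sets of $\mathbf c^T\beta$ in $\mathcal P$ are compact, which gives the claim. □

## 4 Newton's Method with Finite Steps

We now consider iterations $\beta_{k+1}=\beta_k+\eta_k\Delta(\beta_k)$ for the logit link.

**The least squares form** The identity $F(b)-F(a)=F(b)(1-F(a))(1-e^{a-b})$ splits $L$ into functions of single linear forms. Each margin contributes $\ln(1+e^{-m_j})$. Each object of an inner rank also contributes $-\ln(1-e^{-m})$, where $m=\theta_{y_i}-\theta_{y_i-1}$ is the *width* of its rank.

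In this section we include the widths among the forms $m_j=\mathbf a_j^T\beta$. A width is the sum of two margins. Hence it is nonnegative on $\mathcal C$, and it exceeds $\mu$ whenever $\mu>0$. With the upper sign for margins and the lower sign for widths, put

$$r_j=\frac1{e^{m_j}\pm1},\qquad\kappa_j=\frac1{1\pm e^{-m_j}},\qquad s_j=\mathbf a_j^T\Delta.$$

Then $\mathbf g=\sum r_j\mathbf a_j$ and $H=\sum r_j\kappa_j\mathbf a_j\mathbf a_j^T$. Thus $\Delta$ is the least squares fit to the targets $1/\kappa_j$ with weights $r_j\kappa_j$, and

$$\sum_jr_j(1-\kappa_js_j)\mathbf a_j=0.\tag{8}$$

If $m_j$ changes by $x$, then $r_j$ changes to

$$r_j^+=\frac{r_j}{1+\kappa_j(e^x-1)}.\tag{9}$$

Let us recall a result on weighted least squares.

**Theorem 3** (Stewart 1989; Todd 1990). *If the matrix $A$ has full column rank, then $(A^TWA)^{-1}A^TW$ is bounded as $W$ ranges over all positive diagonal matrices.*

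**A step rule for all samples** We measure the Newton direction by

$$|\Delta|_\beta=\max_j\ \max(1,\kappa_j)\,|s_j|.$$

For a margin we have $\kappa_j<1$, so the term is simply the change of the linear predictor. For a narrow rank the term is essentially the relative change of its width.

**Theorem 4.** *Let $0<\delta_k\le1/4$ with $\sum_k\delta_k=\infty$ and $V=\sum_k\delta_k^2<\infty$. Start at the null fit and take $\eta_k=\delta_k/|\Delta(\beta_k)|_{\beta_k}$. Then, on every sample as in Section 2, $L(\beta_k)$ decreases to zero and*

$$\liminf_{k\to\infty}\rho(\mathbf w_k)\ge e^{-5V}\rho^*.$$

*Proof.* Consider one step and drop the index $k$. Multiplying (8) by a point of $\mathcal P$ shows that $\kappa_js_j\ge1$ for some $j$. Hence $\eta\le\delta\le1/4$.

Put $x_j=\eta s_j$ and $\xi_j=\kappa_j(e^{x_j}-1)$. Both $|x_j|$ and $\kappa_j|x_j|$ are at most $\delta$, so $|\xi_j|\le1.14\,\delta\le0.285$. In particular, by (9), the widths stay positive. We have

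$$\frac{r_j^+}{r_j}=1-\kappa_jx_j+\epsilon_j,\qquad\epsilon_j=\frac{\xi_j^2}{1+\xi_j}-\kappa_j(e^{x_j}-1-x_j)\in[-\delta^2,2\delta^2].$$

By (8), the new score is $\mathbf g^+=(1-\eta)\mathbf g+\sum_jr_j\epsilon_j\mathbf a_j$. Every $\mathbf a_j$ is nonnegative on $\mathcal C$. Therefore

$$(1-\eta-\delta^2)\,\mathbf g\preceq\mathbf g^+\preceq(1-\eta+2\delta^2)\,\mathbf g.$$

The ratio of the two factors is at most $1+\frac{48}{11}\delta^2\le e^{5\delta^2}$. By induction,

$$\lambda_k\mathbf c\preceq\mathbf g(\beta_k)\preceq e^{5V}\lambda_k\mathbf c,\qquad\lambda_k=\prod_{k'<k}(1-\eta_{k'}-\delta_{k'}^2).\tag{10}$$

It remains to show that $\lambda_k\to0$. The step multiplies the curvature $r_j\kappa_j$ by $e^{x_j}/(1+\xi_j)^2\le3$, and the same bound holds at intermediate points. Taylor's formula gives

$$L(\beta^+)\le L(\beta)-(\eta-\tfrac32\eta^2)\,\mathbf g^T\Delta<L(\beta).$$

On the set $\{L\le L(\beta^0)\}$ the margins are bounded below and the widths are bounded away from zero. So $\kappa_j$ and $1/\kappa_j$ are bounded there, and by Theorem 3 so is $|\Delta|_\beta$. It follows that $\sum\eta_k=\infty$ and $\lambda_k\to0$.

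For $\beta'\in\mathcal P$ we now get $\sum_jr_j\le\mathbf g(\beta_k)^T\beta'\to0$. Thus $\mu(\beta_k)\to\infty$, and the theorem follows from (10) and Lemma 3. □

Any such schedule with $V\le1/500$ gives 99% of $\rho^*$. It can be fixed before the data are seen.

**Constant step sizes** The textbook algorithms use $\eta_k=1$. The next theorem describes the final phase of every run with a constant step size in which the likelihood tends to one.

**Theorem 5.** *There are constants $\mu_1$ and $C$, depending only on the sample, with the following property. Run Newton's method or Fisher scoring with a constant step size $\eta\in(0,1]$ from any $\beta_0$ with $\mu(\beta_0)\ge\mu_1$. Then $\mathbf G_k=e^{\eta k}\mathbf g(\beta_k)$ converges to a combination $\mathbf G$ of all the $\mathbf a_j$ with positive coefficients, and*

$$\|\mathbf G-\mathbf G_0\|\le C\|\mathbf G_0\|/\mu(\beta_0).\tag{11}$$

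*The sequences $\mu(\beta_k)-\eta k$ and $\beta_k/(\eta k)$ are bounded. Every limit point of the latter minimizes $\mathbf G^T\beta$ over $\mathcal P$.*

**Corollary 2.**

*(a) For every sample there is an $\eta_0>0$ such that Newton's method from the null fit, with any constant step size $\eta\le\eta_0$, satisfies $\rho(\mathbf w_k)\to\rho^*$.*

*(b) For both methods and every $\eta\in(0,1]$, each vertex of $\mathcal P$ is the limit of $\beta_k/(\eta k)$ for a nonempty open set of starting points.*

*Proof.* Implied constants depend only on the sample. Consider a point with large $\mu$ and put $R=\sum_jr_j$. Since $\mathbf g^T\beta'\ge R$ for $\beta'\in\mathcal P$, we have $R\asymp e^{-\mu}\asymp\|\mathbf g\|$. We first show that for both methods

$$\|\Delta\|=O(1),\qquad\sum_jr_j(s_j-1)^2=O(R/\mu^2),\qquad\sum_jr_j\big(1-s_j+O(R)\big)\mathbf a_j=0.\tag{12}$$

The expected Hessian averages the Hessian of each object over its possible ranks, and the observed rank has probability $1-O(R)$. For both methods, the matrix to be inverted therefore has the form

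$$\sum_jr_j\kappa_j'\,\mathbf a_j\mathbf a_j^T+\sum_h\omega_h\mathbf b_h\mathbf b_h^T,\qquad\kappa_j'=1+O(R).$$

The second sum is absent for Newton's method. For Fisher scoring, $\mathbf b_h^T\beta$ is the distance from the utility of an object to a threshold that does not border its rank, and $0<\omega_h\le\exp(-\mathbf b_h^T\beta)$. Each $\mathbf b_h$ is a sum of at least two vectors $\mathbf a_j$. Hence $\mathbf b_h^T\beta\ge2\mu$, and $\omega_h=O(R)\,r_j$ for each of these $j$.

So $\Delta$ is a weighted least squares fit with targets $1/\kappa_j'$ at the $\mathbf a_j$ and $0$ at the $\mathbf b_h$. Theorem 3 gives the first claim of (12), and the normal equations give the third. For the second, compare $\Delta$ with the candidate $\beta/\mu$. Its weighted squared error is at most a constant times

$$\frac1{\mu^2}\sum_je^{-m_j}(m_j-\mu)^2+R^2=O(R/\mu^2).$$

The error of $\Delta$ is no larger, and $(s_j-1)^2\le2(s_j-1/\kappa_j')^2+O(R^2)$. This proves (12).

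Since $\Delta$ is bounded and $\mu$ is large, the step stays in the domain. By (9), $r_j^+=r_j(e^{-\eta s_j}+O(\eta R))$. Thus

$$e^\eta r_j^+=r_j\big(1+\eta(1-s_j)+\psi_j+O(\eta R)\big),\qquad0\le\psi_j=O\big(\eta^2(s_j-1)^2\big).$$

Summing over $j$ and using (12) with the Cauchy–Schwarz inequality, we get $e^\eta R^+=R(1+O(\eta/\mu))$. So $R^+\le e^{-\eta/2}R$ for large $\mu$. If $\mu_1$ is large enough, all these estimates persist by induction, and

$$\mu(\beta_k)\ge\mu(\beta_0)+\eta k/2-O(1).\tag{13}$$

If we multiply by $\mathbf a_j$ before summing, the first order term cancels by (12):

$$e^\eta\mathbf g^+=\mathbf g+\sum_jr_j\big(\psi_j+O(\eta R)\big)\mathbf a_j.$$

Consequently

$$\|\mathbf G_{k+1}-\mathbf G_k\|=O\big(\eta/\mu(\beta_k)^2\big)\|\mathbf G_k\|,\qquad\mathbf G_{k+1}\succeq\big(1-O(\eta R_k)\big)\mathbf G_k.$$

By (13), both error terms sum to $O(1/\mu(\beta_0))$, uniformly in $\eta$. This gives convergence, the bound (11), and $\mathbf G\succeq\mathbf G_0/2$. By Farkas' lemma, $\mathbf G-\mathbf G_0/2$ is a nonnegative combination of the $\mathbf a_j$. Hence $\mathbf G$ is a positive one.

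Since $\mathbf G\ne0$ and $\|\mathbf g\|\asymp e^{-\mu}$, the sequence $\mu(\beta_k)-\eta k$ is bounded. By (12), so is $\beta_k/(\eta k)$, and its limit points lie in $\mathcal P$. For $\beta'\in\mathcal P$ we have

$$\mathbf g^T\beta=\sum_jr_jm_j\le(\mu+O(1))R\le(\mu+O(1))\,\mathbf g^T\beta'.$$

Multiplying by $e^{\eta k}/(\eta k)$ and passing to the limit proves the theorem.

For the corollary, recall that $\mathcal P$ has finitely many vertices. So every vertex that is optimal for a sufficiently small perturbation of an objective is optimal for the objective itself.

For (a), choose a time $t$ at which $\mu(\beta(t))$ is large. Newton's method is the Euler scheme of the flow, so its iterate number $\lceil t/\eta\rceil$ tends to $\beta(t)$ as $\eta\to0$. Apply the theorem from that iterate. By (6) and (11), the direction of $\mathbf G$ is as close to that of $\mathbf c$ as we wish, if first $t$ is large and then $\eta$ is small. All limit points then minimize $\mathbf c^T\beta$ over $\mathcal P$, and so they maximize $\rho$.

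For (b), let $\mathbf v$ be a vertex. As $t\to\infty$, the vector $e^t\mathbf g(t\mathbf v)$ tends to the sum of the $\mathbf a_j$ with $\mathbf a_j^T\mathbf v=1$. This sum has $\mathbf v$ as its unique minimizer over $\mathcal P$. Apply (11) to starting points near $t\mathbf v$, for one large $t$. □

Part (b) marks a difference from gradient descent, whose limit direction is the same for all starting points.

## 5 A Counterexample for Iteratively Reweighted Least Squares

The step size $\eta_0$ in Corollary 2 depends on the sample. In this section we show that it must, and that large steps can destroy the margin. The case $\eta=1$ is ordinary IRLS for logistic regression.

**Theorem 6.** *Fix $\eta\in(0,1]$. For arbitrarily large $\ell$ there is a sample of size $\ell$ in $\mathbb R^2$, with two ranks and $\rho^*\ge1/3$, on which the following holds. For the logit link, Newton's method with step size $\eta$, started at the null fit, decreases $L$ in every step and drives it to zero. The direction of $\mathbf w_k$ converges, and*

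$$\lim_{k\to\infty}\rho(\mathbf w_k)\le\exp\big(-e^{\eta\sqrt\ell/3}\big).$$

*Proof.* Let $M$ be a large integer. Implied constants may depend on $\eta$. Put $Z=e^{\eta M/2}$ and choose $\tau\in[e^{-Z/2},e^{-M}]$. Consider the list consisting of $M^2$ copies of $(1,0)$ and one copy each of

$$(-M,1),\qquad(M,1),\qquad(\tfrac12,\tau).$$

For each entry $\mathbf a$, the sample contains $\mathbf a$ with rank 2 and $-\mathbf a$ with rank 1. Thus $\ell=2(M^2+3)$.

The null fit is $\beta=0$. Since $L$ is even in the threshold, the threshold stays zero. The iteration is therefore Newton's method for $\sum_{\mathbf a}\ln(1+e^{-\mathbf a^T\mathbf w})$, and $\rho(\mathbf w)$ is the ratio of the minimum to the mean of $\mathbf a^T\mathbf w$ over the list. For $\mathbf w=(2,2M+1)$ the minimum is $1$ and the mean is $2+o(1)$. Hence $\rho^*\ge1/3$.

Write $\mathbf w=(u,z)$, $r(m)=1/(1+e^m)$, and $h=r(1-r)$. Note that $r(m)/h(m)=1+e^{-m}$.

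*The first step.* At $\mathbf w=0$,

$$\mathbf g=\frac12\begin{pmatrix}M^2+\frac12\\2+\tau\end{pmatrix},\qquad H=\frac14\begin{pmatrix}3M^2+\frac14&\tau/2\\\tau/2&2+\tau^2\end{pmatrix}.$$

So $u_1=2\eta/3+O(M^{-2})$ and $z_1=2\eta+O(\tau)$. The entries $(\pm M,1)$ now have margins $\pm2\eta M/3+O(1)$. The loss of the copies of $(1,0)$ has fallen by a constant times $M^2$, and the remaining loss has risen by $O(M)$. Thus $L$ has decreased.

*The second step.* One of the entries $(\pm M,1)$ is badly misclassified, and both have very small curvature. Using $\tau\le e^{-M}$ we obtain

$$g_z=1+o(1),\qquad H_{zz}\asymp e^{-2\eta M/3},\qquad|H_{uz}|\le(M+1)H_{zz},$$

$$g_u=M^2r(u_1)+O(M),\qquad H_{uu}=M^2h(u_1)+O(1).$$

Elimination gives

$$\Delta_u=\frac{g_u-g_zH_{uz}/H_{zz}}{H_{uu}-H_{uz}^2/H_{zz}}=1+e^{-u_1}+O(1/M),\qquad\Delta_z=\frac{g_z-H_{uz}\Delta_u}{H_{zz}}\asymp e^{2\eta M/3}.$$

All margins increase in this step. Moreover, $z_2\ge2Z$ and $\tau z_2=o(1)$.

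*The remaining steps.* Newton's method does not depend on the choice of linear coordinates. We use $u$ and $v=u/2+\tau z$, the margins of $(1,0)$ and $(\frac12,\tau)$. We claim that for all $k\ge2$

$$\eta/2\le u_k\le3k,\qquad0\le v_k\le3k,\qquad z_k\ge kZ.\tag{14}$$

This holds for $k=2$. Assume it for some $k$. In the new coordinates the entries $(\pm M,1)$ have norm at most $2/\tau$, and their margins are at least $k(Z-3M)$. Their contributions to $\mathbf g$ and to $H$ therefore have norm at most

$$8\tau^{-2}e^{-k(Z-3M)}\le e^{-kZ/3}.$$

The other entries contribute $(M^2r(u_k),r(v_k))$ to $\mathbf g$. To $H$ they contribute the diagonal matrix with entries $M^2h(u_k)$ and $h(v_k)$, both at least $e^{-3k}/4$. Hence, uniformly in $k$,

$$(\Delta_u,\Delta_v)=(1+e^{-u_k},\,1+e^{-v_k})+O(e^{-kZ/4}).\tag{15}$$

So $u$ and $v$ increase by amounts between $\eta/2$ and $3$. Furthermore,

$$\Delta_v-\Delta_u/2\ge\tfrac12(1-e^{-\eta/2})-o(1)\ge\eta/8.$$

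Thus $z$ increases by at least $\eta^2/(8\tau)\ge Z>3M$. This proves (14) for $k+1$, and it shows that all margins increase again.

It follows that $u_k,v_k\to\infty$, and by (15) their increments tend to $\eta$. Therefore

$$\frac{\mathbf w_k}{\eta k}\to\Big(1,\frac1{2\tau}\Big).$$

At this limit the smallest margin is $1$, so $L\to0$. The mean margin is at least $1/((M^2+3)\tau)$, so $\lim\rho(\mathbf w_k)\le(M^2+3)\tau$. Taking $\tau=e^{-Z/2}$ gives the stated bound, because $\sqrt\ell/3<0.48M$ for large $M$. □

Halving the step whenever the likelihood falls is a standard safeguard for IRLS (Marschner 2011). In this example it is never triggered. Early stopping does not help either. The first iterate misorders the sample, and by (14) all later ones have $\rho=O(M^2/Z)$.

## 6 Properties of the Limiting Utility

In this section we relate $\rho$ to the usual margin and then turn to generalization.

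**Theorem 7.** *Let $\gamma(\mathbf w)>0$.*

*(a) If the inputs have diameter $D$ in some norm, with dual norm $\|\cdot\|_*$, then $\gamma(\mathbf w)/(D\|\mathbf w\|_*)\le\rho(\mathbf w)$.*

*(b) If the empirical covariance of the inputs is the identity, then $\gamma(\mathbf w)/\|\mathbf w\|_2\ge\rho(\mathbf w)/(4\sqrt\ell)$.*

*Proof.* Part (a) follows from $\bar\gamma(\mathbf w)\le D\|\mathbf w\|_*$.

For (b), put $U_i=\mathbf w^T\mathbf x_i$, with mean $\bar U$. Let $b$ be the number of objects outside the most frequent rank, so that $|S'|\le b\ell$. For two objects of equal rank, bound $|U_i-U_{i'}|$ by the triangle inequality through an object of another rank. Average over the choices of that object, of which there are at least $b$. Summing over all pairs gives

$$\sum_{i<i'}|U_i-U_{i'}|\le\Big(1+\frac{2(\ell-b)}b\Big)|S'|\,\bar\gamma(\mathbf w)\le2\ell^2\bar\gamma(\mathbf w).$$

The left side is at least $\frac\ell2\sum_i|U_i-\bar U|\ge\frac12\ell^{3/2}\|\mathbf w\|_2$. □

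By (a), the failure in Theorem 6 occurs in every norm. Conversely, a large margin in any one norm makes $\rho^*$ large. By (b), the Newton limit then has a Euclidean margin, after whitening, that is smaller by a factor of at most $4\sqrt\ell$.

**The risk** Following Herbrich et al. (1999), let $R_{\rm pref}(\mathbf w)$ be the probability that two independent objects have different ranks and the higher one does not receive the larger utility. Let $\mathbf w^\ell$ be any maximizer of $\rho$ on an i.i.d. sample of size $\ell$. If only one rank is observed, put $\mathbf w^\ell=0$.

The upper bound below adapts the leave-one-out argument for Support Vector Machines (Vapnik 1998). That argument does not apply directly, because here the objective depends on all objects. Removing an object that is not a support vector can change the solution.

**Theorem 8.** *Let $q=2$.*

*(a) For every distribution on $\mathbb R^n\times\{1,2\}$ whose samples are almost surely strictly separable by a hyperplane,*

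$$\mathbf E\,R_{\rm pref}(\mathbf w^\ell)\le\frac{4(n+1)}{\ell+1}.$$

*(b) Let $n\ge2$ and $\ell\ge4n\ln(10(n+1))$. There is a distribution whose two ranks are separated by a Euclidean gap of at least half the diameter of its support, and for which*

$$\mathbf E\,R_{\rm pref}(\mathbf w^\ell)\ge\frac{n-1}{7\ell}.$$

*Proof.* Scale $\mathbf w^\ell$ so that $\gamma=2$, and put the threshold in the middle of the gap. Each object has one margin $\mathbf a_i^T\beta$. The resulting $\beta$ minimizes, over $\mathcal P$, the mean margin of rank 1 plus the mean margin of rank 2.

(a) Call a new object an error if its margin is not positive. If the training sample contains only one rank, call it an error if it has the other rank. Every misordered pair contains an error. By exchangeability it suffices to show that, among any $\ell+1$ objects, at most $n+1$ of each rank can be errors when left out.

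Fix a rank with $\ell_1$ objects, and let the other rank have $\ell_2$. The claim is clear if $\ell_1\le1$ or $\ell_2=0$. Otherwise let $\mathbf d$ be the sum of all $\ell+1$ vectors $\mathbf a_i$, with weight $1/(\ell_1-1)$ on the fixed rank and $1/\ell_2$ on the other. Let $\beta$ minimize $\mathbf d^T\beta$ subject to all the constraints $\mathbf a_i^T\beta\ge1$.

By duality and Carathéodory's theorem, $\mathbf d$ is a nonnegative combination of at most $n+1$ active vectors $\mathbf a_i$. Take any other object $i$ of the fixed rank. Then $\beta$ remains optimal for $\mathbf d$ when constraint $i$ is dropped. Any leave-one-out solution $\beta'$ is optimal under the same reduced constraints for the objective $\mathbf d-\mathbf a_i/(\ell_1-1)$. Adding the two optimality inequalities gives

$$\mathbf a_i^T\beta'\ge\mathbf a_i^T\beta\ge1.$$

So object $i$ is not an error.

(b) Rank 1 consists of the point $-\mathbf e_1$, with probability $1/2$. Rank 2 has the rare points $\mathbf e_1+\mathbf e_j$, $2\le j\le n$, each with probability $1/\ell$. The remaining probability is shared equally by $\mathbf e_1$ and the points $2\mathbf e_1+\mathbf e_j/3$, all of rank 2. The gap in direction $\mathbf e_1$ is $2$, and the diameter is below $4$.

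Each of the $n+1$ points that are not rare has probability at least $1/(4n)$. With probability at least $9/10$ they are all observed. In that case $w_1-\theta\ge1$ and $w_1+\theta\ge1$, so $w_1\ge1$.

Suppose in addition that $\mathbf e_1+\mathbf e_j$ is not observed. Then $w_j$ enters only the margin of $2\mathbf e_1+\mathbf e_j/3$, and minimization makes this margin equal to one. Hence $w_j=3(1+\theta-2w_1)\le-3w_1$, which places $\mathbf e_1+\mathbf e_j$ below $-\mathbf e_1$. Each such $j$ contributes $1/\ell$ to the risk. A given rare point is missing with probability at least $1/4$, so the expected risk is at least $(\frac14-\frac1{10})(n-1)/\ell$. □

## 7 Discussion and Conclusion

We have answered the question of whether likelihood fitting produces large margins by itself. For IRLS in its textbook form the answer is no, even in the plane, with two ranks, and with a likelihood that increases in every step. For Newton's method with controlled steps the answer is yes. The margin is then measured against a rank statistic of the fitted utilities, and the link function affects the limiting problem only through the scores it assigns to the ranks.

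This margin has different statistical consequences from the Euclidean one. For two ranks it gives a distribution independent risk of order $n/\ell$, without a logarithmic factor. It does not give a dimension free bound, even when a large Euclidean margin exists. So the GLM limit and the Support Vector solution satisfy the same constraints, but one cannot stand in for the other.

Several questions remain. Our results on finite steps are confined to the logit link. For Fisher scoring with more than two ranks we have described the form of the limit, but not the weights that arise from the null fit. When the limiting linear program has several solutions, we have located the limit points without proving that there is only one. Finally, we do not know whether square summability is necessary in Theorem 4, or whether Theorem 8(a) extends to more ranks.
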